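# The Price of Lossless Abstraction in Extensive-Form Games

Claude

*Autonomous unpublished manuscript*

Large extensive-form games are usually abstracted in two steps: a lossless step that merges isomorphic parts of the game, followed by a lossy step. We ask whether the first step can spoil the second. We study two-player games with $r$ rounds of chance signals and perfect-recall abstractions of those signals, and we judge an abstraction by the regret of its worst equilibrium. Suppose a game has an abstraction with $K$ buckets and error $\epsilon$, measured by an averaged form of the error terms of Kroer and Sandholm. If the players' signals are independent and are abstracted separately, then after any lossless step $K$ buckets still achieve regret $2r\epsilon$. If the signals are public and remain so, $K$ buckets still achieve regret $O(\epsilon^{1/r}\log(1/\epsilon))$, whatever the size of the game, and in some zero-sum games regret $\Omega(\epsilon^{1/r})$ is unavoidable.

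For correlated signals no such guarantee exists. We construct one-round general-sum games that have an abstraction with $O(1/\epsilon)$ buckets and error $\epsilon$. Once two payoff-irrelevant suits are identified, regret below an absolute constant requires arbitrarily many buckets. The construction also gives symmetric games whose small accurate abstractions are all asymmetric.

Categories and Subject Descriptors: I.2.11 [**Distributed Artificial Intelligence**]: Multiagent systems

Additional Key Words and Phrases: Extensive-form game; lossless abstraction; isomorphism; nested distance

## 1. INTRODUCTION

Many games of incomplete information are too large for equilibrium-finding algorithms. The usual remedy is to solve a smaller abstract game and play the resulting strategy in the original. Gilpin and Sandholm [2007] introduced automated lossless abstraction, and poker programs routinely identify hands that differ only by a permutation of suits [Waugh 2013]. What remains is typically still too large, so it is then clustered into buckets [Johanson et al. 2013; Ganzfried and Sandholm 2014]. Kroer and Sandholm [2014] placed both steps in one framework, in which the regret of an abstract equilibrium is bounded by reward and nature errors, and lossless abstraction is the case of zero error. They later extended these bounds [Kroer and Sandholm 2016, 2018].

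Kroer and Sandholm [2014, Theorem 5.6] also showed that reaching a lossless abstraction by single merges can require passing through lossy ones. We ask the opposite question. *Can a lossless merge be a mistake?* If a game has a small abstraction with small error, must it still have one after isomorphic subtrees have been merged?

The answer depends on the structure of the signals. Below, the game has an abstraction of size $K$ and error $\epsilon$, and *loss* is the regret of the worst abstract equilibrium.

| Signals | Best loss at size $K$ after a lossless step, in the worst case |
|---|---|
| Independent, abstracted separately | at most $2r\epsilon$ (Theorem 4.1) |
| Public, kept public, $r\ge2$ | $O(\epsilon^{1/r}\log(1/\epsilon))$ and $\Omega(\epsilon^{1/r})$ (Theorems 4.3 and 4.4) |
| Correlated, general-sum | $\Omega(1)$, even for $r=1$ and any larger size fixed in advance (Theorem 5.1) |

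The lower bounds use constructed games with large action sets. They differ from the pathologies of Waugh et al. [2009], where refining a particular abstraction makes its equilibria worse. Here a step that costs nothing eliminates *every* good small abstraction.

The closest earlier work concerns Markov chains. Kiefer and Tang [2021] define approximate quotients, and their algorithms begin by taking the exact quotient. Spork et al. [2024] show that the associated notion of approximate bisimilarity can distinguish exactly bisimilar chains, and that it is strictly finer than the notion based on couplings. Their first observation is a qualitative precursor of ours. To our knowledge, the size of the effect has not been determined, nor has it been shown to affect equilibria. In economics, redundant signals are known to change the set of solutions [Ely and Pęski 2006], and correlated information is known to resist approximation [Hellman 2014; Simon and Tomkowicz 2018; Gensbittel et al. 2022]. Our correlated games are easy to approximate until their redundancy is removed.

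Kroer and Sandholm [2014] noticed that their integer program sometimes gave the two players different buckets, and Bard et al. [2014] studied asymmetric abstractions experimentally. Theorem 5.2 shows that asymmetry can be necessary even in a symmetric general-sum game.

Our analysis uses three tools:

1. A lemma that rounds transport plans to maps, with no dependence on the size or dimension of the space.
2. A public signal tree in which a lossless merge hides, in every round, whether the past still matters.
3. A rigidity argument that combines Fourier analysis on a cycle with expansion on pairs of cards.

## 2. FRAMEWORK

A game $M$ has two players and $r$ rounds. Its *signal tree* is a finite rooted tree with positive transition probabilities and all leaves at depth $r$. Nature follows a random path $v_0,\dots,v_r$ from the root. In round $k$, Player $i$ knows a signal history $x_{i,k}$, which is a function of $v_k$ and determines $x_{i,k-1}$.

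Each move of nature is followed by a finite betting phase with perfect recall, whose rules do not depend on the signals. A *plan* for round $k$ specifies a player's action in every betting situation of that round. A pure strategy chooses the round-$k$ plan as a function of $x_{i,k}$. By Kuhn's theorem we may work with mixtures of pure strategies. If $p$ lists the plans of both players, Player $i$ receives $u_i(p,v_r)\in[0,1]$. Constant-sum games are called zero-sum.

### 2.1. Abstraction functions

An *abstraction* of $M$ consists of a game $M'$ with the same plans and a map $h$ from the signal tree of $M$ to that of $M'$. The map preserves depths and parents. We require Player $i$'s signal history at $h(v_k)$ to be a function $\beta_{i,k}$ of $x_{i,k}$, called her *bucket*. The *size* of the abstraction is the number of final signal histories in $M'$, maximized over the players.

Signals are *public* if $x_{i,k}=v_k$ for all $i,k$. They are *independent* if the signal tree is the product of two independent trees and each player observes exactly her own factor. In statements about these two classes, all abstractions, lossless or lossy, must preserve the class. For independent signals this includes $h=h_1\times h_2$. Section 5 imposes no such restriction.

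### 2.2. Loss of an abstraction

A *bucket strategy* is a strategy of $M$ that depends only on the player's buckets. The *restricted game* is $M$ with both players confined to bucket strategies. The regret of a profile is the most that a player can gain by deviating.

*Definition 2.1.* The *loss* of an abstraction is the largest regret, in $M$, of a Nash equilibrium of the restricted game.

As in Kroer and Sandholm [2014], a bound on the loss therefore holds whichever equilibrium a solver returns.

## 3. ERROR TERMS AND NESTED DISTANCE

Write $\mathcal L$ and $\mathcal L'$ for laws in $M$ and $M'$, and TV for total variation distance. The reward, transition, and belief errors are

$$\epsilon^R=\mathbb E\max_{i,p}\,\bigl|u_i(p,v_r)-u'_i(p,h(v_r))\bigr|,$$

$$\epsilon^T_k=\mathbb E\,\mathrm{TV}\bigl(\mathcal L(h(v_k)\mid v_{k-1}),\ \mathcal L'(v'_k\mid v'_{k-1}=h(v_{k-1}))\bigr),$$

$$\epsilon^B_{i,k}=\mathbb E\,\mathrm{TV}\bigl(\mathcal L(h(v_k)\mid x_{i,k}),\ \mathcal L'(v'_k\mid x'_{i,k}=\beta_{i,k})\bigr).$$

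The *error* of the abstraction is $\epsilon^R+\sum_k\epsilon^T_k+\max_i\sum_k\epsilon^B_{i,k}$. The abstraction is *lossless* if its error is zero.

These are the signal-tree versions of the terms of Kroer and Sandholm [2014], with averages in place of their maxima over nodes and information sets. In our counterexamples the small abstractions have only reward error, so the difference does not matter there. Their bound takes the following form, proved in the appendix for completeness.

PROPOSITION 3.1. *In an abstraction with error $\epsilon$, against any bucket strategy of the opponent, some bucket strategy is within $2\epsilon$ of a best response in $M$. In particular, the loss is at most $2\epsilon$.*

We also use the nested distance [Pflug and Pichler 2012], a close relative of the distance in potential-aware abstraction [Ganzfried and Sandholm 2014]. Suppose the leaves of several trees of depth $r$ carry a pseudometric $d\le1$. For two nodes of equal depth, recursively let $d$ be the earth mover's distance $W$ between their distributions over children. This is a pseudometric at each depth.

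PROPOSITION 3.2. *For a map $h$ between trees that preserves depths and parents,*
$$d(v_0,h(v_0))\le\mathbb E\,d(v_r,h(v_r))+\sum_k\epsilon^T_k .$$
*If the right side is zero, then $d(v,h(v))=0$ for every node $v$.*

PROOF. Transport each child of $v_{k-1}$ to its image, and then correct the resulting distribution at a cost of at most its TV error. This gives $\mathbb E\,d(v_{k-1},h(v_{k-1}))\le\mathbb E\,d(v_k,h(v_k))+\epsilon^T_k$, and both claims follow. □

Lossless abstraction thus preserves nested distance. However, a transport plan may split a node among several buckets, and an abstraction may not.

## 4. INDEPENDENT AND PUBLIC SIGNALS HAVE A BOUNDED PRICE

With independent signals, a player's buckets say nothing about the opponent's, and splitting is unnecessary.

THEOREM 4.1. *Let $M$ have independent signals and an abstraction $M'$ of size $K$ and error at most $\epsilon$. Then every lossless abstraction $M_0$ of $M$ has an abstraction of size at most $K$ and loss at most $2r\epsilon$.*

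PROOF. Consider Player 1. Identify each leaf $x$ of her tree with the payoff table $y\mapsto u(\cdot,x,y)$, where $y$ ranges over the opponent's leaves in $M$. Identify each leaf $x'$ of her tree in $M'$ with $y\mapsto u'(\cdot,x',h_2(y))$, and likewise for $M_0$. Let $d$ be the expectation over $y$ of the largest payoff difference. By Proposition 3.2, her roots in $M$ and $M'$ are within $\epsilon$.

Define a map $f$ from the root down. Send each child of $v$ to the nearest child of $f(v)$, breaking ties in a fixed order. This costs no more than any transport plan, so $\mathbb E\,d(v_k,f(v_k))\le\epsilon$ for all $k$. Nodes identified in $M_0$ are at distance zero, so by induction they have the same image under $f$. Doing the same for Player 2 gives an abstraction of $M_0$ of size at most $K$.

Fix any opponent strategy. For a node $v$ of her tree in $M$ or $M'$, let $Q_k(p_{\le k};v)$ be her optimal expected payoff given her plans through round $k$. It is 1-Lipschitz in $v$: this holds at the leaves and is preserved by maximizing over plans and averaging over children. A plan that maximizes $Q_k$ at $f(v_k)$ is therefore within $2d(v_k,f(v_k))$ of optimal at $v_k$. Choosing such a plan in every round is a bucket strategy within $2r\epsilon$ of a best response. □

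With public signals, a player must also predict the opponent's future buckets. Their probabilities must then be nearly right, which nearest-neighbor assignment does not ensure. The next lemma supplies one target distribution onto which every nearby distribution can be approximately mapped. We write $f\mu$ for the image of $\mu$ under $f$.

LEMMA 4.2. *Let $\nu$ be a distribution with support $S$ in a finite pseudometric space, and let $\rho>0$ and $0<\theta\le1$. There is a random distribution $\nu^*$ on $S$ with the following property. For every distribution $\mu$ there is a map $f:\operatorname{supp}\mu\to S$, depending on the random choice, such that*
$$\mathbb E_{x\sim\mu}\,d(x,f(x))\le W(\mu,\nu)+21\rho$$
*always holds, and*
$$\mathbb E\,\mathrm{TV}(f\mu,\nu^*)\le\theta+\bigl(3+\ln(1/\theta)\bigr)\,W(\mu,\nu)/\rho .$$

The proof is in the appendix. Where balls grow slowly, the random partition of Calinescu et al. [2004] rarely cuts an atom of $\mu$. Where they grow quickly, atoms are small compared with their surroundings, and the rounding method of Lenstra et al. [1990] misplaces little mass.

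THEOREM 4.3. *Let $M$ have public signals and an abstraction $M'$ of size $K$ and error at most $\epsilon\in(0,1/2]$. Then every lossless abstraction $M_0$ of $M$ has an abstraction of size at most $K$ whose error and loss are $O(\epsilon^{1/r}\ln(1/\epsilon))$. The implied constant is absolute.*

PROOF. Belief errors vanish for public signals. Put $\delta=\epsilon^{1/r}$. If $\delta>1/2$, collapse the tree to a path, which has error at most 1. Otherwise, let $d$ on leaves be the largest payoff difference. By Proposition 3.2, the roots of $M_0$ and $M'$ are within $\delta^r$.

We construct a map $f$ from the tree of $M_0$ to that of $M'$, together with new transition probabilities on the latter. Distances always refer to the old probabilities. We maintain
$$e_k:=\mathbb E\,d(v_k,f(v_k))\le\delta^{r-k+1}.$$
In round 1, map each node to the nearest depth-one node of $M'$, and use the law of $f(v_1)$ as the new distribution at the root. Then $e_1\le\delta^r$ and $\epsilon^T_1=0$.

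Now let $1\le k<r$. For each depth-$k$ node $v'$ of $M'$, apply Lemma 4.2 to its distribution over children, with $\theta=\delta$ and $\rho=\delta^{r-k}/42$. Use $\nu^*$ as its new distribution, and use the lemma's map on the children of each $v$ with $f(v)=v'$. Then $e_{k+1}\le e_k+\delta^{r-k}/2\le\delta^{r-k}$. Some outcome of the random choices also gives
$$\epsilon^T_{k+1}\le\delta+\bigl(3+\ln(1/\delta)\bigr)e_k/\rho\le\delta\bigl(127+42\ln(1/\delta)\bigr).$$

Keep the payoffs of $M'$, so that $\epsilon^R=e_r\le\delta$. Zero probabilities can be made positive at arbitrarily small cost. The total error is $O(r\delta\ln(1/\delta))=O(\delta\ln(1/\epsilon))$, and Proposition 3.1 bounds the loss. □

*Example where the exponent is tight.* A public bit is updated in each round after the first by rolling a die with $1/\delta$ faces. One face keeps the bit, and the others reset it, equally often to each value. The final bit carries a stake of $\delta$. An abstraction that remembers the rolls can forget the initial bit at a cost of $\delta^r$, since that bit matters only if it is kept every time.

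Keeping the bit and resetting it to its current value lead to isomorphic subtrees. Once these are merged, each bit visibly biases the next by $\delta$, and forgetting any of them costs on the order of $\delta$. The appendix turns this into a lower bound on regret.

THEOREM 4.4. *For all $r\ge2$, $m\ge1$ and $0<\epsilon\le1$, there is a zero-sum game $M$ with public signals that has an abstraction of size $m3^{r-1}$ and error at most $\epsilon$, and for which the following holds. Merging isomorphic sibling subtrees gives a lossless abstraction $M_0$, and every abstraction of $M_0$ of size at most $2^{m/2}$ has loss at least $\epsilon^{1/r}/960$.*

For large $m$ this matches Theorem 4.3 up to the logarithm. In particular, a lossless step can turn error $3^{-r}$ into constant loss.

## 5. CORRELATED SIGNALS HAVE AN UNBOUNDED PRICE

We now show that with correlated signals, one round and one symmetry suffice for constant loss.

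### 5.1. The game

Kassabov [2007] proved that the symmetric groups have generating sets of uniformly bounded size whose Cayley graphs form an expander family. Let $G$ be such a set of permutations of $\{1,\dots,n\}$, closed under inverses. The spectral gap passes to the action on ordered pairs of distinct points, since functions on pairs lift to functions on the group. Hence there is an absolute $\kappa>0$ such that every set $S$ containing at most three quarters of these pairs satisfies
$$\mathbb E_{g\in G}\,\bigl|\{(x,x')\in S:(gx,gx')\notin S\}\bigr|\ge\kappa|S|.\tag{1}$$

Let $m$ and $n$ be positive even integers. There are *plain* cards $x\in\{1,\dots,n\}$, and *ranked* cards $(x,a)$ whose rank $a\in\mathbb Z_{2m}$ has the parity of $x$. Nature draws, uniformly and independently, a ranked card $(x,a)$, a permutation $g\in G$, an even $w\in\mathbb Z_{2m}$, a suit $t\in\{\pm1\}$, and one of six deals.

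| Deal | Card of Player 1 | Card of Player 2 | Tags | Suits |
|---|---|---|---|---|
| 1 | $x$ | $gx$ | $g,\ g^{-1}$ | $t,\ -t$ |
| 2 | $(x,a)$ | $(x,w-a)$ | $w,\ w$ | $t,\ -t$ |
| 3 | $x$ | $(x,a)$ | link, link | $t,\ -t$ |
| 4 | $(x,a)$ | $x$ | link, link | $t,\ -t$ |
| 5 | $x$ | $x$ | copy, copy | $t,\ t$ |
| 6 | $(x,a)$ | $(x,a)$ | copy, copy | $t,\ t$ |

Each player sees only her own card and suit. The players then simultaneously choose a bit, a table assigning a bit to every tag, and a guess $\hat a\in\mathbb Z_{2m}$. A player earns $1/2$ if her table, evaluated at her tag, equals the opponent's bit. If she holds a card of rank $a$, she also earns
$$\tfrac12-\tfrac18|\chi(\hat a)-\chi(a)|^2,\qquad\text{where }\chi(a)=e^{\pi\mathrm i a/m}.$$

Call this game $M$. Suits never affect payoffs, and exchanging them is an automorphism. Let $M_0$ be the game without suits. It is a lossless abstraction of $M$, because each player's suit is independent of the suit-free outcome.

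### 5.2. Removing the suits removes every small accurate abstraction

THEOREM 5.1. *There is an absolute constant $C$ such that, for all even $m$ and $n$:*

1. *$M$ has an abstraction of size $2m+2$ and error less than $1/m$.*
2. *Every abstraction of $M_0$ with loss $\ell$ has size at least $(1-C\ell)n$.*

PROOF OF PART 1. Put a plain card of suit $t$ in bucket $t$. Put a ranked card $(x,a)$ of suit $t$ in bucket $(t,y)$, where
$$y=a+t(-1)^a/2\pmod{2m}.$$
For each $x$ and $t$, this is a bijection from the ranks of $x$ to the $m$ values with $y\equiv t/2\pmod 2$. Let an abstract node record the deal, the tags, and both buckets, with the induced probabilities.

Given a player's card and suit, her three possible deals are equally likely, and $g$ and $w$ are uniform. Her suit and the deal determine the opponent's suit. If she is in bucket $(t,y)$, a ranked opponent has value $w-y$ in deal 2 and $y$ in deal 6. If she holds a plain card, a ranked opponent's value is uniform. Her belief about the abstract node thus depends only on her bucket, so transition and belief errors vanish. Replacing $a$ by $y$ in the payoff changes it by at most $\pi/(8m)$. □

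Part 2 is proved in the appendix, in three stages. Without suits, the players have no consistent way to round ranks, and we show that buckets must reveal the parity of the rank. Deal 3 then forces the bucket of a plain card to reveal its parity too. Finally, deal 1 and expansion force almost all plain cards apart.

The proof also applies to the zero-sum game with payoffs $(1+u_i-u_{-i})/2$, provided that "loss" in Part 2 is replaced by "error".

### 5.3. Symmetric games can need asymmetric abstractions

Let $M_s$ be the game without suits in which nature chooses uniformly among deals 1 to 4 only. Exchanging the players is an automorphism of $M_s$.

THEOREM 5.2. *The symmetric game $M_s$ has an abstraction of size $m+1$ and error less than $1/m$. Every abstraction of $M_s$ with loss $\ell$ that partitions the cards in the same way for both players has size at least $(1-C\ell)n$.*

For the first claim, use the buckets above as if Player 1 always had suit $+1$ and Player 2 suit $-1$. The second claim is proved together with Theorem 5.1.

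## 6. DISCUSSION

Equilibria of a lossless abstraction are equilibria of the original game. We showed that such an abstraction can nevertheless discard what a later lossy step needs, namely the freedom to put isomorphic situations in different buckets. The price is at most a factor $2r$ for independent signals and an $r$-th root, up to a logarithm, for public signals. For correlated signals in general-sum games it is unbounded.

Several questions remain. We do not know whether the logarithm in Theorem 4.3 is needed. Our lower bounds concern the worst abstract equilibrium and use exponentially many actions in $m$, so the price for a fixed betting tree may be smaller. Poker combines public and private cards and is covered by neither positive theorem. It would be interesting to know whether splitting suit-isomorphic hands ever helps there.

## APPENDIX

### Proof of Proposition 3.1

Fix Player $i$ and a bucket strategy of the opponent. In $M'$, let $Q_k(p_{\le k};b)$ be her optimal expected payoff given her bucket $b$ and her plans through round $k$. Thus $Q_0$ is her best-response value in $M'$. For $k<r$, $Q_k$ is the conditional expectation in $M'$ of $\max_{p_{k+1}}Q_{k+1}$.

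Take any pure strategy in $M$, and evaluate the $Q_k$ along its play. Replacing real payoffs and final beliefs by abstract ones shows that it earns at most $\mathbb EQ_r+\epsilon^R+\epsilon^B_{i,r}$. Given $x_{i,k}$, the law of $h(v_{k+1})$ is within expected TV distance $\epsilon^T_{k+1}+\epsilon^B_{i,k}$ of its abstract counterpart, where $\epsilon^B_{i,0}=0$. Hence
$$\mathbb EQ_{k+1}\le\mathbb EQ_k+\epsilon^T_{k+1}+\epsilon^B_{i,k},$$
and the strategy earns at most $Q_0+\epsilon$.

The law of $h(v_r)$ is within TV distance $\sum_k\epsilon^T_k$ of the leaf distribution of $M'$. A best response in $M'$ therefore earns at least $Q_0-\epsilon$ in $M$. □

### Proof of Lemma 4.2

Let $B(y,t)$ be the closed ball of radius $t$ around $y$. Call $y\in S$ *heavy* if $\nu(B(y,\rho))\ge\theta\,\nu(B(y,10\rho))$, and *light* otherwise. Let $\mathcal N$ be a maximal set of heavy points with pairwise distances above $2\rho$.

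Every ball of radius $4\rho$ contains at most $1/\theta$ points of $\mathcal N$. Indeed, the $\rho$-balls around these points are disjoint, and all lie in $B(y,10\rho)$, where $y$ is the one whose $\rho$-ball has least mass. The bound follows because $y$ is heavy.

*Regions.* Independently draw $R$ uniformly from $[2\rho,3\rho]$ and a uniform order on $\mathcal N$. The *region* of any point is the first member of $\mathcal N$ within distance $R$ of it, or $\bot$ if there is none. No heavy point has region $\bot$.

Suppose $d(x,y)\le\rho/2$. At most $1/\theta$ members of $\mathcal N$ are within $3\rho$ of $\{x,y\}$. Sort them by their distance to that set. If $x$ and $y$ have different regions, then the first member in the random order whose $R$-ball meets $\{x,y\}$ covers only one of the two. For this to be the $j$-th sorted member, it must precede the $j-1$ nearer ones, and $R$ must lie in an interval of length at most $d(x,y)$. Summing over $j$ gives
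$$\Pr[x,y\text{ have different regions}]\le\bigl(1+\ln(1/\theta)\bigr)\,d(x,y)/\rho.\tag{2}$$

*Targets.* The target of a point of $S$ is its region, unless that is $\bot$. Among the remaining points of $S$, which are light, repeatedly choose an unassigned *center* $c$ maximizing $\nu(B(c,\rho))$. Make $c$ the target of all unassigned points within $20\rho$. The balls $B(c,10\rho)$ are disjoint, so
$$\sum_{\text{centers }c}\nu(B(c,\rho))\le\theta.\tag{3}$$
Let $\nu^*$ be the law of the target of a point drawn from $\nu$.

*Rounding.* Take an optimal coupling of $\mu$ and $\nu$. Delete the pairs that are more than $\rho/2$ apart or have different regions. By Markov's inequality and (2), the deleted mass $\Delta$ has expectation at most $(3+\ln(1/\theta))W(\mu,\nu)/\rho$.

Let $\bar\mu(x)$ be the mass remaining at $x$. The remaining coupling divides these masses among targets, and each target $c$ receives at most $\nu^*(c)$. A point whose region is not $\bot$ goes entirely to that region. Any other point $x$ goes only to centers. If it sends mass to $c$ through $y$, then all its remaining mass is coupled into $B(x,\rho/2)\subseteq B(y,\rho)$. By the greedy choice of $c$,
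$$\bar\mu(x)\le\nu(B(y,\rho))\le\nu(B(c,\rho)).$$

Shift mass around cycles in the bipartite graph of points and targets, preserving all totals, until the graph is a forest. Root each component at a target. A point with one neighbor is mapped to that neighbor, and a point with several is mapped to one of its children. Only centers gain mass, and each gains only from its parent. By (3), the total gain is at most $\theta$. Map each $x$ with $\bar\mu(x)=0$ to the target of its nearest point in $S$.

Restoring the deleted mass gives
$$\mathrm{TV}(f\mu,\nu^*)=\sum_c\bigl(f\mu(c)-\nu^*(c)\bigr)^+\le\theta+\Delta.$$
Finally, $d(x,f(x))\le d(x,S)+21\rho$ for every $x$, and $\mathbb E_\mu\,d(x,S)\le W(\mu,\nu)$. □

### Proof of Theorem 4.4

Let $N$ be the least odd integer that is at least $\max(3,\epsilon^{-1/r})$, and put $\delta=1/N$. Then $\epsilon^{1/r}/3\le\delta\le\min(1/3,\epsilon^{1/r})$.

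*Signals.* Round 1 reveals a uniform $s\in\{\pm1\}^m$. Round 2 reveals a uniform index $j\in\{1,\dots,m\}$, and we put $c_1=s_j$. Each round $k\ge2$ also reveals the roll of a fair $N$-sided die. One face, *keep*, sets $c_k=c_{k-1}$. Half of the others set $c_k=1$, and half set $c_k=-1$.

*Betting.* All actions are hidden. Player 1 scores $2$ for naming $j$ in round 2 and $\delta$ for naming $c_r$ in round $r$. In each round $k\ge2$, Player 2 chooses an index $J_k$ and a sign $S_k$. In each round $k<r$, Player 1 chooses $y_k\in\{-1,0,1\}^m$. At the first $k$ with $y_k(J_{k+1})\ne0$, if there is one, a bet is settled and she scores $y_k(J_{k+1})S_{k+1}$. Payoffs are $u_1=(\text{score}+1)/5$ and $u_2=1-u_1$.

*The small abstraction.* Forget $s$, retain $j$ and which of the three kinds each roll was, and compute payoffs as if $s_j=1$. There is no transition error. Payoffs are wrong only if every roll is *keep*, so the error is at most $\delta^{r-1}\cdot\delta\le\epsilon$.

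*The lossless abstraction.* In rounds $k\ge2$, siblings with the same $j$ and $c_k$ have isomorphic subtrees. Merging them gives $M_0$, whose signals are $s,(j,c_2),c_3,\dots,c_r$. The products $c_kc_{k+1}$ are independent of one another and of $(s,j)$, and each equals $1$ with probability $(1+\delta)/2$.

*A family of equilibria.* Take an abstraction of $M_0$ of size at most $2^{m/2}$, with common buckets $\beta_k$ and loss $\ell$. Let $\hat\jmath(\beta_2)$ and $\hat c(\beta_r)$ be optimal guesses of $j$ and $c_r$. Let $\nu_{b,l}$ be the law of $\beta_{k+1}$ given $\beta_k=b$ and $\hat\jmath=l$, chosen arbitrarily if that event is null.

For any assignment $F$ of signs to buckets, let Player 2 always choose the index $\hat\jmath$, and choose $S_{k+1}$ at random with mean
$$\tfrac12\bigl(F(\beta_{k+1})-\langle F,\nu_{\beta_k,\hat\jmath}\rangle\bigr).$$
This is a bucket strategy by perfect recall. It satisfies $\mathbb E[S_{k+1}\mid\beta_k,\hat\jmath]=0$, so every bucket strategy of Player 1 expects zero from betting. Let Player 1 guess $\hat\jmath$ and $\hat c$ and never bet. Player 2 is then indifferent among all strategies, so this is an equilibrium of the restricted game.

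*A deviation.* A *position* in round $k<r$ is a tuple $(s,j,c_1,\dots,c_k)$. It includes $j$ even when $k=1$. Let $\mu$ be the law of $\beta_{k+1}$ given the position. Call the position *bad* if $\|\mu-\nu_{\beta_k,j}\|_\infty\ge\delta/2$. Let $\gamma$ be the probability that play meets a bad position. Neither notion depends on $F$.

Let Player 1 deviate by naming $j$ and $c_r$ correctly. She sets $y_k(j)$ to the sign of $\langle F,\mu-\nu_{\beta_k,j}\rangle$ at bad positions, taking $+1$ in a tie, and to zero elsewhere. In round 1 she does this for every possible $j$.

At the first bad position, define
$$Z=\tfrac12\,y_k(j)\bigl(F(\beta_{k+1})-\langle F,\nu_{\beta_k,j}\rangle\bigr),$$
and put $Z=0$ if there is none. Given the signals, her expected betting score is $Z$ when $\hat\jmath=j$, and at least $Z-2$ otherwise. Naming $j$ correctly makes up for that shortfall. Her score therefore rises by at least $\mathbb EZ+\delta\Pr[\hat c\ne c_r]$.

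For uniformly random $F$, Jensen's inequality gives $\mathbb E|\langle F,z\rangle|\ge\|z\|_\infty$ for every vector $z$. Hence some $F$ has $\mathbb EZ\ge\delta\gamma/4$, and
$$5\ell\ge\tfrac{\delta}{4}\bigl(\gamma+\Pr[\hat c\ne c_r]\bigr).\tag{4}$$

*Coupling two plays.* Draw $\beta_1$, and then draw $s$ and $s'$ independently given $\beta_1$. Continue both plays with the same $j$ and the same products $c_kc_{k+1}$. Each play has the correct law.

Suppose the two plays are in the same bucket and neither position is bad. Their laws $\mu,\mu'$ then differ by less than $\delta$ in every entry. The entries lie in $\{0,(1-\delta)/2,(1+\delta)/2,1\}$, whose gaps are at least $\delta$, so $\mu=\mu'$. The two children of a position have different probabilities, so the plays move to the same bucket again.

If $s_j\ne s'_j$ and neither play meets a bad position, the plays thus end in the same bucket with opposite values of $c_r$. One of the two guesses is then wrong. It follows that
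$$\Pr[s_j\ne s'_j]\le2\bigl(\gamma+\Pr[\hat c\ne c_r]\bigr).\tag{5}$$

Put $q_j=\Pr[s_j=1\mid\beta_1]$. There are at most $2^{m/2}$ first-round buckets, so $H(s\mid\beta_1)\ge m/2$ bits. Binary entropy is at most $2\sqrt{q(1-q)}$, so subadditivity and Jensen's inequality give $1/2\le2\sqrt{\mathbb E\,q_j(1-q_j)}$. Hence $\Pr[s_j\ne s'_j]=2\,\mathbb E\,q_j(1-q_j)\ge1/8$. With (4) and (5), this yields $\ell\ge\delta/320\ge\epsilon^{1/r}/960$. □

### Proof of the lower bounds in Theorems 5.1 and 5.2

Let $\beta_1,\beta_2$ now denote the two players' bucket maps in $M_0$, or in $M_s$ with $\beta_1=\beta_2$. All implied constants are absolute. By enlarging $C$, we may assume that $\ell$ is below any fixed positive constant.

*Step 1: buckets predict buckets.* A player's own bit does not affect her payoff, and neither do the opponent's table and guess. We can therefore assign bits to buckets arbitrarily, let each player choose an optimal table and guess for each bucket, and obtain an equilibrium of the restricted game.

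A player's card and tag determine the deal, so a deviating player can change her predictions in one deal alone. Each deal has probability at least $1/6$, and she holds a ranked card with probability $1/2$. Since no deviation gains more than $\ell$, two facts follow.

- **(a)** Fix a deal and a binary function $F$ of the opponent's bucket. If a player can predict $F$ from her card and tag with error probability $q$, then she can predict it from her bucket and tag with error probability at most $q+12\ell$.
- **(b)** Some function $\hat a$ of her bucket satisfies $\mathbb E|\chi(\hat a)-\chi(a)|^2\le16\ell$ over ranked cards.

In the zero-sum variant, a player's payoff is a term depending on her table and guess plus a term depending on her bit. Proposition 3.1 then gives (a) and (b) with $\ell$ equal to four times the error. The rest of the proof uses only these two facts.

In deals 1, 2, 5 and 6, a player's card and tag determine the opponent's card, so (a) applies with $q=0$ to every $F$. Let $b,b'$ be independent copies of the opponent's bucket given her own bucket and tag. Then $\Pr[F(b)\ne F(b')]\le24\ell$ for every $F$. Averaging over $F$ gives $\Pr[b\ne b']\le48\ell$. Predicting the most likely bucket therefore fails with probability at most $48\ell$.

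In $M_0$, compose one player's predictor for deal 1 or 2 with the other player's predictor for deal 5 or 6, respectively. In $M_s$ no composition is needed, since $\beta_1=\beta_2$. In both cases we obtain functions $\Psi$ and $\Phi$ with
$$\Pr_{x,g}\bigl[\beta_1(gx)\ne\Psi(\beta_1(x),g)\bigr]\le96\ell,\tag{6}$$
$$\Pr_{x,a,w}\bigl[\beta_2(x,w-a)\ne\Phi(\beta_2(x,a),w)\bigr]\le96\ell.\tag{7}$$

*Step 2: for most $x$, few ranks share a bucket.* This step uses self-correction in the manner of Blum et al. [1993]. Put $\eta=1/30$. Call $x$ *good* if, conditional on $x$, both the failure probability in (7) and Player 2's mean squared error in (b) are at most $\eta$. Call $(x,a)$ good if, in addition, the failure probability in (7) conditional on $(x,a)$ is at most $\eta$. By Markov's inequality, all but an $O(\ell)$ fraction of ranked cards are good.

Fix a good $x$, and work in $L^2$ of the uniform distribution on its $m$ ranks. The powers $\chi^0,\dots,\chi^{m-1}$ form an orthonormal basis. Let $P$ be conditional expectation given $\beta_2(x,a)$, and put $e_k=\|\chi^k-P\chi^k\|^2$. Then $e_0=0$ and $e_1\le\eta$.

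Regard $P\chi^k$ as a function $\varphi$ on buckets, equal to zero on those that do not occur for this $x$. Since $\chi^k(w)=\chi^k(a)\chi^k(w-a)$,
$$\mathbb E_w\Bigl[\chi^k(w)\,\overline{\varphi(\beta_2(x,w-a))}\Bigr]=(1-e_k)\chi^k(a).$$
Replace $\beta_2(x,w-a)$ on the left by $\Phi(\beta_2(x,a),w)$. The result is a function of the bucket, and it is within $2\eta$ of the right side in $L^1$. The function $\chi^k-P\chi^k$ is bounded by $2$ and orthogonal to all functions of the bucket. Taking inner products with it gives
$$e_k(1-e_k)\le4\eta.\tag{8}$$

The product $(P\chi^k)(P\chi)$ is also a function of the bucket, so $\sqrt{e_{k+1}}\le\sqrt{e_k}+\sqrt{e_1}$. If $e_k\le8\eta$, this gives $e_{k+1}\le15\eta=1/2$, and (8) improves it to $e_{k+1}\le8\eta$. By induction, $e_k\le8\eta$ for all $k$.

The number of buckets used by the ranks of $x$ is $\operatorname{tr}P=\sum_k(1-e_k)\ge(1-8\eta)m$. Hence at most $16\eta m$ of these ranks share a bucket with another one.

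*Step 3: buckets reveal parity.* For a bucket $b$ and an even $z\in\mathbb Z_{2m}$, define
$$A_b(z)=\Pr_{w,w'}\bigl[\Phi(\Phi(b,w),w')=\Phi(b,w'-w+z)\bigr],$$
where $w,w'$ are independent uniform even residues. Suppose $b=\beta_2(x,a)$ for a good card. Except with probability $3\eta$, all three uses of $\Phi$ are correct, and the two sides equal
$$\beta_2(x,\ w'-w+a)\quad\text{and}\quad\beta_2(x,\ w'-w+z-a).$$
Thus $A_b(2a)\ge1-3\eta=27/30$. For $z\ne2a$ the two ranks differ, and Step 2 gives $A_b(z)\le19\eta=19/30$. The maximizer of $A_b$ is therefore $2a$. It determines $a$ modulo $m$ and, since $m$ is even, the parity of $x$.

So some function $F$ of Player 2's bucket equals the parity of $x$ on all good cards. In deal 3, Player 1 can predict $F$ from her card with error probability $O(\ell)$. By (a), some function of $\beta_1(x)$ equals the parity of $x$ except with probability $O(\ell)$. Among ordered pairs of distinct plain cards, the fraction that share a bucket is thus at most $1/2+O(\ell)\le3/4$.

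*Step 4: expansion separates the plain cards.* We apply expansion to an almost invariant relation, as in rigidity arguments for group actions [Abért and Elek 2012; Kun and Thom 2019]. Let $D(x)$ be the set of plain cards in Player 1's bucket of $x$. For $x\ne x'$, put
$$\xi(x,x')=\mathbf 1[x'\in D(x)]\,/\,|D(x)|.$$
If the plain cards occupy $L$ buckets, then $\sum\xi=n-L$. By Step 3, inequality (1) applies to every set $\{\xi>\lambda\}$ with $\lambda\ge0$. Integrating over $\lambda$ gives
$$\kappa(n-L)\le\mathbb E_g\sum_{x\ne x'}\bigl(\xi(x,x')-\xi(gx,gx')\bigr)^+.\tag{9}$$

Fix $x$ and $g$, and put $D=D(x)$ and $D'=g^{-1}D(gx)$. The sum over $x'$ is at most the TV distance between the uniform distributions on $D$ and $D'$, which is
$$1-\frac{|D\cap D'|}{\max(|D|,|D'|)}\le\frac{|D\setminus D'|}{|D|}+\frac{|D'\setminus D|}{|D'|}.$$
Averaged over $x$ and $g$, the first term on the right is $\Pr[\beta_1(gx)\ne\beta_1(gx')]$, where $x'$ is uniform in $D(x)$. Both $x$ and $x'$ are uniform and they share a bucket, so (6) bounds this by $192\ell$. The second term has the same average, as we see by substituting $(gx,g^{-1})$ for $(x,g)$.

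Inequality (9) now gives $\kappa(n-L)\le384\,\ell n$. The size of the abstraction is at least $L\ge(1-384\ell/\kappa)n$. □
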